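\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wo}{\widehat{\omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cvp}{\stackrel{p}{\to}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\Law}{\mathrm{Law}}

\title{Asymptotics of Network Embeddings on Power-Law Graphs:\\ Two Phase Transitions in the Negative Sampling Exponent}
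\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network embeddings are often trained by contrasting pairs of vertices met on a random walk with negative samples drawn in proportion to $(\text{degree})^\alpha$, usually with $\alpha=3/4$. Their limit theory has been confined to graphon models, where typical degrees are all of one order. We develop a theory for graphex processes whose degrees follow a power law of exponent $1+\tau$. It covers inner product embeddings of fixed dimension, with no constraint or penalty on the vectors and no smoothness assumption on the model. The behavior changes at $\alpha=\tau$ and at $\alpha=1$. For $\tau<\alpha<1$, the embeddings of the hubs approach the minimizers of a population risk, but all except a vanishing fraction of the $N$ vertices collapse to a single point. We show that the collapse occurs at rate $N^{-(1-\alpha)/(1+\tau)}$ and identify the limit law on that scale. At $\alpha=1$, under a nondegeneracy condition, a typical vertex instead has a random limit given by a logistic regression on finitely many neighbors. For $\alpha<\tau$ the population risk breaks down and the minimal risk vanishes. For edge sampling in this regime, inner products between hubs and vertices of an intermediate degree recover pointwise mutual information, even in disassortative models.
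\end{abstract}

\section{Introduction}

LINE \citep{line}, DeepWalk \citep{deepwalk} and node2vec \citep{node2vec} represent each vertex of a network by a vector, learned by stochastic gradient descent on random subsamples of the network. \citet{da} described what such methods learn when the network comes from a sparsified graphon. The inner product of two embedding vectors approaches a function of the two latent features, and this function minimizes a population risk determined by the sampling scheme. They also showed that the ordinary inner product can lose all information about a disassortative network.

Graphon models do not produce the heavy-tailed degree distributions seen in many networks. \citet{da} end by raising this limitation, and anticipate that their approach will extend to graphex processes \citep{cf,vr,bcch}, which do. We carry out the analysis for these processes. The graphon picture turns out to survive only for the hubs, which form a vanishing fraction of the vertices, and only for part of the range of one hyperparameter. Write $\alpha$ for the exponent of the unigram negative sampler, and $1+\tau\in(1,2)$ for the exponent of the degree distribution. We prove the following.

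\begin{enumerate}[a)]
\item If $\tau<\alpha<1$, the hubs are described by a population risk, while almost all vertices receive asymptotically \emph{the same vector}. This holds for every fixed dimension, window and number of negative samples. It includes the default $\alpha=3/4$ whenever $\tau<3/4$. We find the rate of collapse and the limit law after magnification.
\item If $\alpha=1$ and the hub embedding is nondegenerate, the embedding of a typical vertex has an explicit limit law with no magnification. The limit is a function of the random neighborhood of the vertex, rather than of its latent feature.
\item If $\alpha\le\tau$, the minimal risk tends to zero. For $\alpha<\tau$ and edge sampling we find its exact order and the problem which replaces the population risk. This problem has no positive definiteness constraint, so ordinary inner products recover disassortative structure.
\end{enumerate}

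\subsection{Motivation}

Consider a graph with adjacency matrix $(a_{ij})$ and degrees $D_i\ge1$. Put
\begin{equation}\label{eq:piu}
\pi_i=\frac{D_i}{\sum_jD_j},\qquad u_i=\frac{D_i^\alpha}{\sum_jD_j^\alpha},\qquad s(y)=\log(1+e^y).
\end{equation}
Sample one step of a stationary random walk, together with $l$ negative samples from $u$. The expected loss of embedding vectors $\omega_i\in\R^d$ is
\begin{equation}\label{eq:risk1}
\sum_{i,j}\pi_i\frac{a_{ij}}{D_i}\,s(-\ip{\omega_i}{\omega_j})+l\sum_{i,j}\pi_iu_j\,s(\ip{\omega_i}{\omega_j}).
\end{equation}
Three distributions on the vertices are involved. Positive pairs are drawn according to $\pi$, negative samples according to $u$, and downstream performance is usually measured under the uniform distribution. In a graphon model the three are comparable. In a power-law graphex, $\pi$ and the uniform distribution become mutually singular. This leads to three questions.

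\begin{enumerate}
\item[Q1:] When does a population risk still describe the learned vectors?
\item[Q2:] What is the embedding of a typical vertex, given that all such vertices together make a negligible contribution to that risk?
\item[Q3:] Do inner products lose the same information as they do on graphons?
\end{enumerate}

\subsection{Overview of results}

We illustrate the answers on a model with two communities. Let $\rho$ be the measure on $(0,1/2]$ with density proportional to $w^{-1-\tau}$ and $\int w\,d\rho=1$. Draw weights $w_i$ from a Poisson process of intensity $t\rho$, and give them independent uniform signs $z_i$. Join $i$ and $j$ with probability $w_iw_j(1+\beta z_iz_j)$, where $|\beta|<1$, and delete isolated points. As $t\to\infty$, the number of vertices is of order $t^{1+\tau}$, and the degree of a uniformly chosen vertex converges in law to a variable $D$ with
\begin{equation}\label{eq:sibuya}
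\mathbb{P}(D=k)=\frac{\tau\,\Gamma(k-\tau)}{k!\,\Gamma(1-\tau)},\qquad k\ge1.
\end{equation}

\begin{theorem}\label{thm:example}
In this model let $l\ge1$, and let $(\wo_i)$ minimize \eqref{eq:risk1}.
\begin{enumerate}[a)]
\item Let $\tau<\alpha<1$. For every $d$ and $\beta$ there is a point $\omega^\circ_t\in\R^d$ such that, uniformly over all vertices $v$,
\[
\|\wo_v-\omega^\circ_t\|\le O_p(1)\,(D_v/t)^{1-\alpha}.
\]
\item Let $\alpha=1$, $d=1$ and $\beta>0$. Up to a global sign, the embedding of a uniformly chosen vertex converges in law to
\[
\Big(\log\frac{l+1+\beta}{l+1-\beta}\Big)^{-1/2}\log\frac{lD+2D_+}{lD+2(D-D_+)},
\]
where $D_+\sim\mathrm{Binomial}(D,(1+\beta Z)/2)$ and $Z$ is the sign of the vertex. If instead $\beta\le0$, then $\wo_i\cvp0$ for $i\sim\pi$, in every dimension.
\item Let $0\le\alpha<\tau$ and $d\ge4$. Choose $i$ uniformly among the vertices whose expected degree is within a fixed factor of $t^{(1-\tau)/(1-\alpha)}$, and independently $j\sim\pi$. Then, for either sign of $\beta$,
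\[
\ip{\wo_i}{\wo_j}-\log\frac{2\pi_i}{l u_i}-\log(1+\beta z_iz_j)\cvp0 .
\]
\end{enumerate}
\end{theorem}

We make three observations.
\begin{enumerate}[i)]
\item In part a), a vertex of bounded degree is drawn as a negative sample about $t^{1-\alpha}$ times as often as it appears in a positive pair. It therefore moves to the position that is least similar to the hubs, and this position is the same for all such vertices. The main difficulty is to show that such a position exists. An unconstrained vector might instead escape to infinity, or use directions which the hubs leave empty. We show that the geometry of the inner product excludes both possibilities.
\item In part b), the sign of the embedding is the majority vote of the neighbors. The second statement in b) is the information loss found by \citet{da}.
\item Part c) shows that this loss disappears on the same graphs when $\alpha$ is lowered below $\tau$. The risk is then dominated by pairs from two disjoint classes of vertices, and an off-diagonal block of a Gram matrix need not be positive definite.
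\end{enumerate}

\subsection{Related works}

The closest work is \citet{da}. The population risk in Section~\ref{sec:hubs} is the analogue of theirs, and we use their idea of applying Jensen's inequality to vertices with the same latent feature. \citet{davison} adds an $\ell_2$ penalty, and \citet{dmw} obtain community detection guarantees, allowing degree corrections bounded above and below. All three papers constrain the vectors to bounded sets and concern graphs in which every degree diverges. \citet{veitch} prove convergence results for subsampled risks on graphex processes, but do not identify the distribution of the learned vertex embeddings. The degree law \eqref{eq:sibuya} for graphex processes is due to \citet{cpr}. We reprove it in Lemma~\ref{lem:local}, since we need it jointly with the features of the neighbors.

\citet{lg} and \citet{qiu} identify the optimum of the negative sampling loss with a shifted pointwise mutual information matrix. They allow two vectors per vertex and a dimension as large as the number of vertices. Theorem~\ref{thm:low} obtains their formula, on a particular set of pairs, with one vector per vertex in fixed dimension. \citet{peys} observe that ordinary inner products can represent any graph once the dimension may grow with its size. \citet{hb} study gradient descent for DeepWalk on block models.

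The exponent $3/4$ comes from \citet{mikolov}, and \citet{yang} argue for sublinear exponents on the grounds of sampling variance. The effect studied here is a property of the expected loss, and persists however many samples are drawn. It also differs from the collapse that occurs when negative samples are omitted \citep{liu}, since here the negative samples cause it. To our knowledge, no earlier work gives the limit law of learned embeddings on a graphex process, or either of the two transitions.

\subsection{Notation and outline of paper}

We write $\sigma=s'$ for the sigmoid, $\dBL$ for the bounded Lipschitz distance between probability measures, and $\|\cdot\|_1$ for the total variation norm. Limits are taken as $t\to\infty$, with the dimension and all hyperparameters fixed. The constants $C$ and $c_0>0$ may change from line to line.

Section~\ref{sec:frame} gives the framework, Section~\ref{sec:main} the results, and Section~\ref{sec:disc} their limitations. All proofs are in the appendices.

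\section{Framework of analysis}\label{sec:frame}

\subsection{Data generating process of the network}

Let $m$ be a $\sigma$-finite Borel measure on a Polish space $\cX$, and let $W:\cX^2\to[0,1]$ be symmetric and measurable. We suppose that
\[
\mu(x):=\int W(x,y)\,m(dy)\in(0,\infty),\qquad \int\mu\,dm=1 .
\]
For a nonzero integrable $W$, this can be arranged by restricting $\cX$ and rescaling $m$.

Draw latent features $(x_i)$ from a Poisson process of intensity $tm$. Join distinct points independently with probability $W(x_i,x_j)$, and keep the points of positive degree. The resulting graph has $N_t$ vertices and degree sum $S_t$, with $\E S_t=t^2$. Define
\[
p(dx)=\mu(x)\,m(dx),\qquad T(x,dy)=\frac{W(x,y)}{\mu(x)}\,m(dy).
\]
A point with feature $x$ has a Poisson$(t\mu(x))$ number of neighbors, whose features are independent with law $T(x,\cdot)$. We call the points in $\cH_b=\{i:\mu(x_i)>b\}$, for fixed $b>0$, \emph{hubs}. There are $O_p(t)$ of them, and for small $b$ they carry almost all the mass of $\pi$.

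Our standing assumption says that the degrees follow a power law, and that the vertices of low degree have limiting preferences among their possible neighbors.

\begin{assume}[Power-law tail]\label{ass:tail}
There exist $\tau\in(0,1)$, $c>0$, a Polish space of types $\cZ$ with a probability measure $\Lambda$, a measurable map $\zeta:\cX\to\cZ$, and a probability kernel $T_0(z,dy)=h(z,y)\,m(dy)$ such that, as $b\downarrow0$,
\begin{enumerate}[i)]
\item $b^\tau\, m\{\mu>b,\ \zeta\in A\}\to c\,\Lambda(A)$ for every Borel set $A\subseteq\cZ$;
\item $\sup_{x:\,\mu(x)\le b}\|T(x,\cdot)-T_0(\zeta(x),\cdot)\|_1\to0$.
\end{enumerate}
\end{assume}

\begin{remark}\label{rmk:cf}
Let $\cX=(0,\infty)\times[0,1]$ and $m=\rho\otimes\mathrm{Leb}$, where $\int w\,d\rho<\infty$ and $w^\tau\rho(w,\infty)$ has a finite positive limit at zero. Take
\[
W((w,z),(w',z'))=1-\exp\{-ww'M(z,z')\},
\]
with $M$ any symmetric measurable function bounded above and away from zero. Then $W/w\to w'M(z,z')$ in $L^1(m)$ as $w\to0$, uniformly in $z$. So Assumption~\ref{ass:tail} holds with $\zeta(w,z)=z$ and $\Lambda(dz)\propto(\int M(z,z')\,dz')^\tau dz$. This class contains the power-law model of \citet{cf}, and versions of it with arbitrary community or latent space structure.
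\end{remark}

Write $\zeta_i=\zeta(x_i)$. We will see that $N_t\sim c\,\Gamma(1-\tau)t^{1+\tau}$. The limiting neighborhood of a uniformly chosen vertex is described by
\begin{equation}\label{eq:star}
Z\sim\Lambda,\qquad D\text{ as in \eqref{eq:sibuya}, independent of }Z,\qquad Y_1,\dots,Y_D\mid Z,D\ \stackrel{\text{i.i.d.}}{\sim}\ T_0(Z,\cdot).
\end{equation}

\subsection{The sampling scheme and the empirical risk}

Fix $d\ge1$, $l\ge1$, $\alpha\in[0,1]$, and a finitely supported probability vector $(\theta_k)_{k\ge1}$ describing the window. Draw $i\sim\pi$ and $k\sim\theta$, and pair $i$ positively with the position of a simple random walk $k$ steps later. Pair $i$ negatively with $l$ independent draws from $u$. With $T_t(i,j)=a_{ij}/D_i$, put
\[
Q_t=\sum_k\theta_kT_t^k,\qquad Q_t'=\sum_k\theta_kT_t^{k-1},
\]
and define $Q$ and $Q'$ from $T$ in the same way. The empirical risk is
\begin{equation}\label{eq:risk}
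\cR_t(\omega)=\sum_{i,j}\pi_iQ_t(i,j)\,s(-\ip{\omega_i}{\omega_j})+l\sum_{i,j}\pi_iu_j\,s(\ip{\omega_i}{\omega_j}),\qquad \omega\in(\R^d)^{N_t}.
\end{equation}
The case $\theta_1=1$ is \eqref{eq:risk1}, the negative sampling objective of first-order LINE. It corresponds to Algorithms 2 and 4 of \citet{da}, except that we count pairs with multiplicity and do not screen the negative samples for edges. As they note, implementations usually omit this screening.

The terms with $i=j$ make $\cR_t$ coercive, so it has a minimizer. A \emph{fitted embedding} is a measurably chosen stationary point $\wo$ of $\cR_t$ with $\cR_t(\wo)\le\min\cR_t+o_p(1)$. Global minimizers are fitted embeddings.

\section{Asymptotics of the learned embedding vectors}\label{sec:main}

Assumption~\ref{ass:tail} is in force throughout, and $\wo$ denotes any fitted embedding.

\subsection{The hubs and the transition at $\alpha=\tau$}\label{sec:hubs}

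The sampling formulae of \citet{da} contain the normalizing constant $\cE(\alpha)=\int\mu^\alpha\,dm$. On a graphon it is always finite. Here it is finite exactly when $\alpha>\tau$. In that case put
\[
q(dx)=\frac{\mu(x)^\alpha}{\cE(\alpha)}\,m(dx),\qquad r=\frac{dq}{dp}=\frac{\mu^{\alpha-1}}{\cE(\alpha)},\qquad P(dx,dy)=p(dx)Q(x,dy).
\]
The measure $P$ is symmetric. For measurable $\eta:\cX\to\R^d$, define
\[
\cI[\eta]=\int s(-\ip{\eta(x)}{\eta(y)})\,P(dx,dy)+l\iint s(\ip{\eta(x)}{\eta(y)})\,p(dx)\,q(dy),
\]
and let $\cM_d$ be the set of minimizers of $\cI$.

\begin{theorem}\label{thm:hubs}
If $\tau<\alpha\le1$, then $\cM_d$ is nonempty and each of its elements is essentially bounded. Moreover $\min\cR_t\cvp\min\cI>0$, and with $X\sim p$,
\[
\inf_{\eta\in\cM_d}\dBL\Big(\sum_i\pi_i\delta_{(x_i,\wo_i)},\ \Law(X,\eta(X))\Big)\cvp0 .
\]
If $0\le\alpha\le\tau$, then $\min\cR_t\cvp0$. In particular, the inner product of a randomly drawn positive pair tends to $+\infty$ in probability.
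\end{theorem}

This answers Q1. The infimum over $\cM_d$ accounts for rotations and for any other nonuniqueness. Since the theorem weights vertices by $\pi$, it does not yet describe a typical vertex.

\subsection{Collapse when $\tau<\alpha<1$}

For $\eta\in\cM_d$ and $\omega\in\R^d$, put
\[
\Phi(\omega)=\int s(\ip{\omega}{\eta})\,dp,\qquad\Psi(\omega)=\int s(\ip{\omega}{\eta})\,dq .
\]
Their empirical versions are $\Phi_t(\omega)=\sum_j\pi_js(\ip{\omega}{\wo_j})$ and $\Psi_t(\omega)=\sum_ju_js(\ip{\omega}{\wo_j})$. Thus $\Phi_t(\omega)$ is the expected loss incurred when a vertex at $\omega$ is drawn as a negative sample.

We say that $\eta$ \emph{surrounds the origin} if $p\{\ip{e}{\eta}>0\}>0$ for every unit vector $e\in\R^d$. In that case $\Phi$ is coercive and has a positive definite Hessian, so it has a unique minimizer $\omega^\circ_\eta$.

\begin{proposition}\label{prop:surround}
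If $\tau<\alpha<1$, then for every $d$, every $\eta\in\cM_d$ surrounds the origin.
\end{proposition}

In particular the hubs use all $d$ dimensions, however simple $W$ is. To state the main theorem, define
\[
\varphi_\eta(x)=\frac2l\int\sigma(-\ip{\omega^\circ_\eta}{\eta(y)})\,\eta(y)\,Q'(x,dy)-\nabla\Psi(\omega^\circ_\eta)
\]
and, with the variables in \eqref{eq:star},
\[
\xi_\eta=\cE(\alpha)\,\big[\nabla^2\Phi(\omega^\circ_\eta)\big]^{-1}D^{-\alpha}\sum_{k=1}^D\varphi_\eta(Y_k).
\]

\begin{theorem}\label{thm:collapse}
Let $\tau<\alpha<1$. With probability tending to one, $\Phi_t$ has a unique minimizer $\omega^\circ_t$. We have
\begin{equation}\label{eq:unif}
\max_v\|\wo_v\|=O_p(1),\qquad\max_v\ (t/D_v)^{1-\alpha}\,\|\wo_v-\omega^\circ_t\|=O_p(1),
\end{equation}
and
\[
\inf_{\eta\in\cM_d}\Big\{\|\omega^\circ_t-\omega^\circ_\eta\|+\dBL\Big(\frac1{N_t}\sum_v\delta_{(\zeta_v,\,D_v,\,t^{1-\alpha}(\wo_v-\omega^\circ_t))},\ \Law(Z,D,\xi_\eta)\Big)\Big\}\cvp0 .
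\]
\end{theorem}

So every vertex of degree $o(t)$ is sent to $\omega^\circ_t+o_p(1)$, even when its degree is a large power of $t$ and its neighborhood is highly informative.

The rate $t^{-(1-\alpha)}\asymp N_t^{-(1-\alpha)/(1+\tau)}$ cannot be improved in general. Suppose that $\theta_1=1$ and $p\ll\Law(Y_1)$, as in Remark~\ref{rmk:cf}. Then $\varphi_\eta(Y_1)$ is not constant, because $\eta$ surrounds the origin. As $\mathbb{P}(D=1)=\tau>0$, the law of $\xi_\eta$ is not a point mass.

\begin{corollary}\label{cor:down}
Let $\tau<\alpha<1$.
\begin{enumerate}[a)]
\item For independent uniformly chosen vertices $v,v'$, the link prediction scores satisfy
\[
\max_j|\ip{\wo_v}{\wo_j}-\ip{\wo_{v'}}{\wo_j}|=O_p(t^{\alpha-1}).
\]
\item Partition $\cZ$ into Borel classes $A_1,\dots,A_\kappa$. Let $f_t$ map $\R^d$ to probability vectors on the classes, with Lipschitz constant $o(t^{1-\alpha})$. Even if $f_t$ is chosen knowing the graph and all the labels, the average over $v$ of the probability that $f_t(\wo_v)$ gives to the true class of $v$ is at most $\max_a\Lambda(A_a)+o_p(1)$.
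\end{enumerate}
\end{corollary}

Theorem~\ref{thm:collapse} also shows how the information can be retrieved. The center $\omega^\circ_t$ is computable from the embedding. After subtracting it and multiplying by $(t/D_v)^{1-\alpha}$, one obtains in the limit an average of features of the neighbors.

\subsection{The transition at $\alpha=1$}

When $\alpha=1$, a vertex appears in positive and negative pairs at comparable rates, whatever its degree. For $\eta$ surrounding the origin, let
\[
\xi^*_\eta=\operatorname*{arg\,min}_{\omega\in\R^d}\Big\{\frac1D\sum_{k=1}^D\int s(-\ip{\omega}{\eta(y)})\,Q'(Y_k,dy)+l\,\Phi(\omega)\Big\}.
\]

\begin{theorem}\label{thm:one}
Let $\alpha=1$, and suppose that every $\eta\in\cM_d$ surrounds the origin. Then $\max_v\|\wo_v\|=O_p(1)$, and
\[
\inf_{\eta\in\cM_d}\dBL\Big(\frac1{N_t}\sum_v\delta_{(\zeta_v,\,D_v,\,\wo_v)},\ \Law(Z,D,\xi^*_\eta)\Big)\cvp0 .
\]
\end{theorem}

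If $\theta_1=1$ and $p\ll\Law(Y_1)$, there is no collapse. Indeed, on $\{D=1\}$ the vector $\nabla\Phi(\xi^*_\eta)$ is a positive multiple of $\eta(Y_1)$, whose direction is not constant.

The hypothesis on $\cM_d$ is no longer automatic, as Theorem~\ref{thm:example}b) shows when $\beta\le0$. For $d=1$ it holds as soon as $0\notin\cM_1$; see the end of Appendix~\ref{app:hubs}.

\subsection{Recovery of indefinite structure when $\alpha<\tau$}

For $\alpha<\tau$, negative samples fall on vertices of bounded degree, while positive pairs join hubs. Degree alone then separates the two kinds of pairs. What remains of the risk comes from the vertices with $\pi_i\asymp u_i$. To describe them, put
\[
c_\alpha=c\tau\sum_{k\ge1}\frac{k^\alpha\,\Gamma(k-\tau)}{k!},\qquad
\Delta_t=\Big(\frac{t^{1-\tau}}{c_\alpha}\Big)^{1/(1-\alpha)},\qquad
\varepsilon_t=c\Big(\frac{\Delta_t}{t}\Big)^{1-\tau}\asymp t^{-\frac{(\tau-\alpha)(1-\tau)}{1-\alpha}},
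\]
and $\cC_B=\{i:\Delta_t/B\le t\mu(x_i)\le B\Delta_t\}$. Note that $1\ll\Delta_t\ll t$.

Suppose that $T_0(z,dx)=e^{L(z,x)}p(dx)$ for a bounded function $L$. This function is the pointwise mutual information between the type of a low-degree vertex and its neighbor, taken relative to $p$. Define
\begin{gather*}
\chi(y,L,K)=2ye^{L}s(-K)+ly^\alpha s(K),\qquad \nu(dy)=\tau y^{-1-\tau}dy\quad(y>0),\\
J=\iiint\min_K\chi(y,L(z,x),K)\,\nu(dy)\,\Lambda(dz)\,p(dx)\in(0,\infty).
\end{gather*}
Let $e_d$ be the infimum of $\|L-L'\|^2_{L^2(\Lambda\otimes p)}$ over kernels $L'(z,x)=\ip{f(z)}{\tilde f(x)}$, where $f,\tilde f$ are bounded measurable maps into $\R^{d-2}$ and $|L'|\le\sup|L|$. Averaging over finite partitions shows that $e_d\to0$ as $d\to\infty$. If there are $\kappa$ types, then $e_d=0$ for $d\ge\kappa+2$.

\begin{theorem}\label{thm:low}
Let $0\le\alpha<\tau$, $\theta_1=1$ and $d\ge3$. Suppose that $L$ is bounded and that $\wo$ is a global minimizer. Then
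\[
J-o_p(1)\le\frac{\min\cR_t}{\varepsilon_t}\le J+Ce_d+o_p(1),
\]
and for every $B>1$,
\[
\frac1{|\cC_B|}\sum_{i\in\cC_B}\sum_j\pi_j\min\Big\{1,\Big(\ip{\wo_i}{\wo_j}-\log\frac{2\pi_i}{lu_i}-L(\zeta_i,x_j)\Big)^2\Big\}\le C_Be_d+o_p(1).
\]
The constants $C$ and $C_B$ do not depend on $d$.
\end{theorem}

No definiteness condition is placed on $L$, and the shift $\log(2\pi_i/lu_i)$ is observed. This answers Q3. On graphons, \citet{da} need a Krein inner product to reach an indefinite optimum. Here the ordinary inner product reaches it on the pairs which dominate the risk.

\section{Discussion}\label{sec:disc}

On a graphon, the unigram exponent only reweights the population risk. On a power-law graphex it decides which part of the network is represented. For $\tau<\alpha<1$ the geometry of the embedding is spent on the hubs. For $\alpha<\tau$ the leading problem concerns their links to vertices of an intermediate degree. At $\alpha=1$, hubs and typical vertices can be represented on the same scale. At $\alpha=3/4$ the collapse is slow, so on a network of moderate size one should expect shrinkage by a factor proportional to $D_v^{1/4}$, rather than a visibly degenerate embedding.

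Several questions remain. We do not identify the law of a typical vertex when $\alpha\le\tau$, nor when $\alpha=1$ and the hub embedding is degenerate. The dimension is fixed, and we do not show that gradient descent finds a fitted embedding. As in \citet{da}, each vertex has one vector and the walks start from stationarity. Separate context vectors, or walks started at uniformly chosen vertices, change the frequencies with which a low-degree vertex is sampled and need their own analysis.

\appendix

\section{Large sample behavior of the graph}\label{app:graph}

We use the Mecke formula \citep[Chapter 4]{lp} throughout. It expresses the expected sum over $k$-tuples of distinct points as the integral, against $(tm)^{\otimes k}$, of the expectation with those points inserted. We also use that $t^{-1}\sum_if(x_i)\cvp\int f\,dm$ for $f\in L^1(m)$. For isolated points we set $D_i^\alpha=\pi_i=u_i=0$.

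Assumption~\ref{ass:tail} and Markov's inequality give
\begin{equation}\label{eq:tail}
m\{\mu>b\}\le Cb^{-\tau},\qquad\int_{\{\mu\le b\}}\mu\,dm\le Cb^{1-\tau}\qquad\text{for all }b>0 .
\end{equation}

\begin{lemma}\label{lem:abel}
Let $F(y,z)$ be measurable and locally Lipschitz in $y>0$, uniformly in $z$, possibly multiplied by the indicator of an interval in $y$. Suppose that $|F|\le C\min\{y^a,y^{a'}\}$ for some $0\le a'<\tau<a$. Then
\[
b^\tau\int F(\mu/b,\zeta)\,dm\to c\iint F\,d\nu\,d\Lambda\qquad(b\downarrow0).
\]
\end{lemma}

\begin{proof}
For the indicator of $I\times A$, with $I$ an interval bounded away from zero, this follows from Assumption~\ref{ass:tail}i). On $[1/B,B]\times\cZ$, the function $F$ is a uniform limit of linear combinations of such indicators. By \eqref{eq:tail}, the remaining values of $y$ contribute $O(B^{\tau-a}+B^{a'-\tau})$, uniformly in $b$.
\end{proof}

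\begin{lemma}\label{lem:deg}
If $\alpha\in[0,1]$ and $\int_A\mu^\alpha dm<\infty$, then $t^{-1}\sum_{x_i\in A}|(D_i/t)^\alpha-\mu(x_i)^\alpha|\cvp0$. Consequently $S_t/t^2\cvp1$ and $\sum_i|\pi_i-\mu(x_i)/t|\cvp0$. For bounded measurable $g$,
\[
\sum_i\pi_ig(x_i)\cvp\int g\,dp .
\]
If $\alpha>\tau$, then also
\[
t^{-1-\alpha}\sum_iD_i^\alpha\cvp\cE(\alpha),\qquad\sum_i|u_i-\pi_ig(x_i)|\cvp\int|r-g|\,dp .
\]
\end{lemma}

\begin{proof}
The first quantity has expectation $\int_A\E|(\mathrm{Poisson}(t\mu)/t)^\alpha-\mu^\alpha|\,dm$. The integrand tends to zero, and is at most $2\mu^\alpha$ by Jensen's inequality. Dominated convergence gives the first claim. The others follow from the law of large numbers for the Poisson process.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $M(x,y)=W(x,y)/(\mu(x)\mu(y))$, and let $M'$ be bounded and measurable. Then
\[
\sup_{|\phi|\le1}\sum_i\pi_i\Big|T_t\phi(i)-\sum_j\pi_jM'(x_i,x_j)\phi_j\Big|\le\|M-M'\|_{L^1(p\otimes p)}+o_p(1).
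\]
\end{lemma}

\begin{proof}
The left side is the maximum of $\sum_{i,j}\psi_i\phi_j\{a_{ij}/S_t-\pi_i\pi_jM'(x_i,x_j)\}$ over sign vectors $\psi,\phi$. Restricting both indices to $\cH_b$ changes it by at most $2(1+\|M'\|_\infty)\pi(\cH_b^c)$, and $\pi(\cH_b^c)\cvp p\{\mu\le b\}$.

Condition on the features. Hoeffding's inequality and a union bound over $4^{|\cH_b|}$ pairs of sign vectors give
\[
\max_{\psi,\phi}\Big|\sum_{i,j\in\cH_b}\psi_i\phi_j\{a_{ij}-W(x_i,x_j)\}\Big|=O_p(t^{3/2}).
\]
By Lemma~\ref{lem:deg} we may also replace $S_t$ by $t^2$ and $\pi_i$ by $\mu(x_i)/t$. What remains is at most $t^{-2}\sum_{i\ne j\in\cH_b}\mu(x_i)\mu(x_j)|M-M'|(x_i,x_j)+o_p(1)$. Apply the law of large numbers for U-statistics, and let $b\downarrow0$.
\end{proof}

Let $\mathcal N_v$ denote the collection of features of the neighbors of $v$.

\begin{lemma}\label{lem:local}
Let $F_t(x,\mathcal N)$ be measurable, bounded by one in absolute value, and zero when $\mathcal N$ is empty. Then $\sum_vF_t(x_v,\mathcal N_v)$ differs from its mean by $o_p(t^{1+\tau})$. Consequently:
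\begin{enumerate}[a)]
\item $N_t/t^{1+\tau}\cvp c\,\Gamma(1-\tau)$;
\item $N_t^{-1}\sum_vf(\zeta_v,\mathcal N_v)\cvp\E f(Z,\{Y_1,\dots,Y_D\})$ for every bounded measurable $f$;
\item if $\alpha<\tau$, then $t^{-1-\tau}\sum_vD_v^\alpha\cvp c_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=\{1/B\le t\mu\le B\}$. By \eqref{eq:tail}, the expected number of vertices with features outside $A$ is at most $Ct^{1+\tau}(B^{-\tau}+B^{\tau-1})$. It therefore suffices to show, for fixed $B>1$, that the sum over $A$ has variance $o(t^{2+2\tau})$. Note that $m(A)\asymp t^\tau$.

Insert two points $x,x'$. The other points adjacent to $x$ only, to $x'$ only, and to both form three independent Poisson processes. The two neighborhoods can thus be coupled with independent ones, except with probability $W(x,x')+2t\int W(x,y)W(x',y)\,m(dy)$. We have $\iint W=1$ and $\int_AW(x',y)\,m(dx')\le\min\{m(A),\mu(y)\}$. Hence the variance is at most
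\[
t\,m(A)+2t^2+4Bt^2m(A)\int_A\int\min\{1,\mu(y)/m(A)\}\,T(x,dy)\,m(dx).
\]
For any fixed $n$, the integrand is eventually at most $\min\{1,\mu(y)/n\}$. By Assumption~\ref{ass:tail}ii) and Lemma~\ref{lem:abel}, the double integral is then at most $m(A)(\E\min\{1,\mu(Y_1)/n\}+o(1))$. Letting $n\to\infty$ proves the first claim.

It remains to compute means. Lemma~\ref{lem:abel} gives $\E N_t=t\int(1-e^{-t\mu})\,dm\sim c\,\Gamma(1-\tau)t^{1+\tau}$, proving a). The vertices of degree $k$ contribute
\[
t\int e^{-t\mu(x)}\frac{(t\mu(x))^k}{k!}\int f(\zeta(x),\cdot)\,dT(x,\cdot)^{\otimes k}\,m(dx)
\]
to the mean of the sum in b). By Assumption~\ref{ass:tail}ii), replacing $T$ by $T_0$ changes this by $o(t^{1+\tau})$. Now use Lemma~\ref{lem:abel} and $\int e^{-y}y^k\,\nu(dy)=\tau\Gamma(k-\tau)$. Since \eqref{eq:sibuya} sums to one, b) follows.

For c), fix $a'\in(\alpha,\tau)$. Degrees above $k$ contribute at most $k^{\alpha-a'}\sum_vD_v^{a'}$, and $\E\sum_vD_v^{a'}\le t\int\min\{t\mu,(t\mu)^{a'}\}\,dm=O(t^{1+\tau})$. Degrees up to $k$ are covered by a) and b).
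\end{proof}

The embeddings of the hubs depend on the whole graph, including the edges of the low-degree vertices. The next lemma deals with this dependence, since it holds for all sets of vertices at once.

\begin{lemma}\label{lem:spread}
For every $\gamma>0$ there is $\gamma'>0$ such that, with probability tending to one, every vertex set $U$ with $\pi(U)\le\gamma'$ has at most $\gamma N_t$ neighbors.
\end{lemma}

\begin{proof}
Call $v$ \emph{regular} if $t\mu(x_v)\le B$ and every $y\in\mathcal N_v$ satisfies $\mu(y)>1/n$ and $W(x_v,y)\le n\mu(x_v)$. Suppose that $t\mu(x)\le B$. Using $w\mathbf 1\{w>n\}\le2(w-n/2)_+$ and Assumption~\ref{ass:tail}ii), a draw from $T(x,\cdot)$ violates one of the last two conditions with probability at most
\[
T_0(\zeta(x),\{\mu\le1/n\})+2\int(h(\zeta(x),y)-n/2)_+\,m(dy)+o(1).
\]
The first two terms are bounded, and tend to zero as $n\to\infty$ for each type. By \eqref{eq:tail} and Lemma~\ref{lem:abel}, choosing first $B$ and then $n$ large makes the expected number of irregular vertices an arbitrarily small multiple of $t^{1+\tau}$. By Lemma~\ref{lem:local}, we can thus arrange that there are at most $\gamma N_t/2$ of them with probability tending to one.

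Given the feature of a point in $\cH_{1/n}$, its number of regular neighbors is dominated by a Poisson variable with mean $tn\int_{\{t\mu\le B\}}\mu\,dm\le C_1t^\tau$. There are $O(t)$ such points on average. By Chernoff's bound, with probability tending to one they all have at most $2C_1t^\tau$ regular neighbors and degree at least $t/(2n)$.

On this event, a set $U$ with $\pi(U)\le\gamma'$ contains at most $2n\gamma'S_t/t$ points of $\cH_{1/n}$. It therefore has at most $4C_1n\gamma'S_tt^{\tau-1}$ regular neighbors. For $\gamma'$ small, this is at most $\gamma N_t/2$ with probability tending to one.
\end{proof}

\section{Proof of Theorem~\ref{thm:hubs} and Proposition~\ref{prop:surround}}\label{app:hubs}

\subsection{The case $\alpha\le\tau$}

Here $\int_{\{\mu>b\}}\mu^\alpha dm\to\infty$ as $b\downarrow0$. By Lemma~\ref{lem:deg}, $t^{-1-\alpha}\sum_iD_i^\alpha\cvp\infty$, and $u(\cH_b)\cvp0$ for each $b$. Fix a unit vector $e$. Place $\cH_b$ at $\sqrt A\,e$ and all other vertices at $-\sqrt A\,e$. The risk is at most
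\[
(1+l)\,s(-A)+s(A)\{(2+l)\,\pi(\cH_b^c)+l\,u(\cH_b)\}.
\]
Let $t\to\infty$, then $b\downarrow0$, then $A\to\infty$. This proves the last part of Theorem~\ref{thm:hubs}.

\subsection{Reduction to deterministic sequences}\label{app:reduce}

From now until the end of Appendix~\ref{app:typical}, let $\alpha>\tau$. Consider functions $\phi^t$ on the vertices, and a function $\phi$ on $\cX$, with values in a Euclidean space. We use two notions of convergence.
\begin{itemize}
\item $\phi^t\to\phi$ \emph{weakly} if the $\phi^t$ are uniformly bounded and $\sum_i\pi_i\phi^t_ig(x_i)\to\int\phi g\,dp$ for all bounded continuous $g$.
\item $\phi^t\to\phi$ \emph{strongly} if for each $\gamma>0$ there is a bounded continuous $g$ with $\int\|\phi-g\|\,dp\le\gamma$ and $\limsup\sum_i\pi_i\|\phi^t_i-g(x_i)\|\le\gamma$.
\end{itemize}

Every sequence of values $t\to\infty$ has a subsequence along which the following hold almost surely:
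\begin{enumerate}[(G1)]
\item $\sum_i\pi_i\delta_{x_i}$ converges weakly to $p$, the ratios $u_i/\pi_i$ converge strongly to $r$, and $\pi_i/u_i=(1+o(1))\,\cE(\alpha)(D_i/t)^{1-\alpha}$ uniformly in $i$;
\item Lemma~\ref{lem:cut} holds with $o(1)$ in place of $o_p(1)$, for each $M'$ in a countable dense subset of $L^1(p\otimes p)$ consisting of finite sums of products of bounded continuous functions;
\item the empirical law of $(\zeta_v,\mathcal N_v)$ converges weakly to the law of $(Z,\{Y_1,\dots,Y_D\})$;
\item for each rational $\gamma>0$, the conclusion of Lemma~\ref{lem:spread} holds eventually;
\item $\cR_t(\wo)-\min\cR_t\to0$.
\end{enumerate}
Indeed, these amount to countably many statements, each of which holds in probability.

We fix such a realization. We will show that each of its subsequences has a further subsequence along which the claims of Theorems~\ref{thm:hubs}, \ref{thm:collapse} and \ref{thm:one} hold deterministically, for some $\eta\in\cM_d$. By the subsequence principle, this proves both the convergence in probability and the $O_p(1)$ bounds.

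Strong convergence is preserved by sums and Lipschitz maps. For bounded sequences it implies weak convergence. If $\phi^t\to\phi$ weakly and $\psi^t\to\psi$ strongly, then $\sum_i\pi_i\phi^t_i\psi^t_i\to\int\phi\psi\,dp$. These facts follow directly from the definitions and (G1).

\begin{lemma}\label{lem:transfer}
Let the $\phi^t$ be uniformly bounded.
\begin{enumerate}[a)]
\item If $\phi^t\to\phi$ weakly, then $Q_t\phi^t\to Q\phi$ strongly. If $\phi^t\to\phi$ strongly, then $Q'_t\phi^t\to Q'\phi$ strongly.
\item If $\phi^t\to\phi$ strongly, then the law of $(\zeta_v,D_v,T_t\phi^t(v))$, for a uniformly chosen vertex $v$, converges to the law of $(Z,D,D^{-1}\sum_k\phi(Y_k))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a), take $M'$ as in (G2). Weak convergence implies that $\sum_j\pi_jM'(\cdot,x_j)\phi^t_j$ converges uniformly to the bounded continuous function $g=\int M'(\cdot,y)\phi(y)\,p(dy)$. Both $\int\|T\phi-g\|\,dp$ and $\limsup\sum_i\pi_i\|T_t\phi^t(i)-g(x_i)\|$ are at most $C\|M-M'\|_{L^1(p\otimes p)}$. So $T_t\phi^t\to T\phi$ strongly. Now iterate.

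For b), fix $\gamma$ and take $\gamma'$ from (G4). Choose a bounded continuous $g$ in the definition of strong convergence, with error so small that two things hold. First, $U=\{j:\|\phi^t_j-g(x_j)\|>\gamma\}$ eventually has $\pi(U)\le\gamma'$. Second, $\max_{k\le D}\|g(Y_k)-\phi(Y_k)\|\le\gamma$ with probability at least $1-\gamma$. The latter is possible because $\Law(Y_1)\ll p$.

By (G4), for all but $\gamma N_t$ vertices, $T_t\phi^t(v)$ is within $\gamma$ of the average of $g$ over $\mathcal N_v$. Apply (G3) to this average, and let $\gamma\downarrow0$.
\end{proof}

\subsection{Convergence of the hubs}\label{app:conv}

We pass to the limit in the joint law of features and embedding vectors, as is done for cut functionals by \citet{bcd}. Write $K_{ij}=\ip{\wo_i}{\wo_j}$.

\emph{Step 1: Tightness.} Let $\lambda_i=\min\{\pi_i,u_i\}$. Since $\cR_t(\wo)\le\cR_t(0)+o(1)$ and $s(y)\ge y_+$, we have $\sum_{i,j}\lambda_i\lambda_j(K_{ij})_+\le C$. Also $\sum_{i,j}\lambda_i\lambda_jK_{ij}\ge0$, so $\sum_{i,j}\lambda_i\lambda_j|K_{ij}|\le2C$.

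Put $\Sigma=\sum_i\lambda_i\wo_i\wo_i^\top/\|\wo_i\|$, omitting zero vectors. Then
\[
\Big(\sum_i\lambda_i\|\wo_i\|\Big)^2=(\operatorname{tr}\Sigma)^2\le d\operatorname{tr}\Sigma^2=d\sum_{i,j}\lambda_i\lambda_j\frac{K_{ij}^2}{\|\wo_i\|\|\wo_j\|}\le2Cd .
\]
By (G1), $\lambda_i/\pi_i$ converges strongly to $\min\{1,r\}$, which is positive. So the measures $\sum_i\pi_i\delta_{(x_i,\wo_i)}$ are tight. Pass to a subsequence along which they converge to $p(dx)\kappa_x(d\omega)$.

For bounded continuous $f$, the functions $i\mapsto f(\wo_i)$ then converge weakly to $x\mapsto\int f\,d\kappa_x$. Take $f=\min\{\|\cdot\|,n\}$ and let $n\to\infty$. The bound above shows that $\kappa_x$ has a finite first moment for almost every $x$. Call its mean $\eta(x)$.

\emph{Step 2: Lower bound.} For bounded continuous $f$ and $g$, Lemma~\ref{lem:transfer}a) and (G1) give
\[
\sum_{i,j}\pi_iQ_t(i,j)f(\wo_i)g(\wo_j)\to\int(\kappa_xf)(\kappa_yg)\,P(dx,dy),\qquad\sum_ju_jg(\wo_j)\to\int\kappa_yg\,q(dy).
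\]
So the laws of the embedded positive and negative pairs converge weakly. The losses are continuous and nonnegative. Hence, with $\omega\sim\kappa_x$ and $\omega'\sim\kappa_y$ independent,
\begin{equation}\label{eq:jensen}
\liminf\cR_t(\wo)\ge\int\E s(-\ip{\omega}{\omega'})\,dP+l\iint\E s(\ip{\omega}{\omega'})\,dp\,dq\ge\cI[\eta].
\end{equation}
The last step is Jensen's inequality.

\emph{Step 3: Upper bound.} If $\eta'$ is bounded and continuous, the same argument shows that the embedding $\omega_i=\eta'(x_i)$ has risk tending to $\cI[\eta']$. Such functions approach the infimum of $\cI$. To see this, first replace a function $\eta'$ of finite risk by $\eta'\mathbf 1\{\|\eta'\|\le n\}$. This increases each loss by at most $\log2$, so dominated convergence applies. Then approximate boundedly in $p$-measure by continuous functions.

By (G5), $\limsup\cR_t(\wo)\le\inf\cI$. Thus $\eta\in\cM_d$, the minimal risks converge, and equality holds in \eqref{eq:jensen}.

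\emph{Step 4: The limit is a function of the feature.} The function $s$ is strictly convex, and $q$ is equivalent to $p$. So $\ip{\omega}{\omega'}$ is almost surely constant for $p\otimes p$-almost every $(x,y)$. Draw $x\sim p$, and let $V$ be the difference of two independent draws from $\kappa_x$. Two independent copies of $V$ are almost surely orthogonal. Every point in the support of $V$ is therefore orthogonal to itself, and $V=0$. Hence $\kappa_x=\delta_{\eta(x)}$ almost everywhere.

\subsection{Geometry of the minimizers}

Let $\eta\in\cM_d$ and $K(x,y)=\ip{\eta(x)}{\eta(y)}$.

\begin{proof}[Proof that $\eta$ is bounded]
We may assume $\eta\ne0$. Allowing infinite values for the moment, put
\[
F_x(\omega)=2\int s(-\ip{\omega}{\eta(y)})\,Q(x,dy)+l\,\Psi(\omega)+l\,r(x)\Phi(\omega).
\]
For a measurable set $A$, the pairs with at least one member in $A$ contribute at least $\frac12\int_AF_x(\eta(x))\,dp$ to $\cI[\eta]$. If we set $\eta$ to zero on $A$, they contribute at most $\int_AF_x(0)\,dp$, and the other pairs are unchanged. As $A$ is arbitrary, minimality gives
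\begin{equation}\label{eq:zero}
l\,\Psi(\eta(x))+l\,r(x)\Phi(\eta(x))\le2F_x(0)=2(2+l+l\,r(x))\log2\qquad\text{a.e.}
\end{equation}

Let $\mathcal K$ be the closed convex cone generated by the support of the law of $\eta$ under $p$. A unit vector $e\in\mathcal K$ has positive inner product with some point of this support, since otherwise $\ip ee\le0$. Thus $\int\min\{1,\ip e\eta_+\}\,dp>0$, and the same holds for $q$. These integrals are continuous in $e$. By compactness,
\[
\min\{\Phi(\omega),\Psi(\omega)\}\ge c_0\|\omega\|\qquad\text{for }\omega\in\mathcal K .
\]
Since $\eta(x)\in\mathcal K$ almost everywhere, \eqref{eq:zero} bounds $\|\eta(x)\|$ independently of $r(x)$. This completes the proof of Theorem~\ref{thm:hubs}.
\end{proof}

We can now differentiate $\cI$ at $\eta$ in bounded directions. This gives, for almost every $x$,
\begin{equation}\label{eq:el}
r(x)\nabla\Phi(\eta(x))=\frac2l\int\sigma(-K(x,y))\,\eta(y)\,Q(x,dy)-\nabla\Psi(\eta(x)).
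\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:surround}]
The sets $A_b=\{\mu\le b\}$ have positive $p$-measure. Since $\alpha<1$, we have $\inf_{A_b}r\to\infty$ as $b\downarrow0$. The right side of \eqref{eq:el} is bounded, and so is $\eta$. Taking a limit point of $\eta(x)$ along suitable points with $\mu(x)\to0$, we find $\omega^\circ$ with
\[
0=\nabla\Phi(\omega^\circ)=\int\sigma(\ip{\omega^\circ}{\eta})\,\eta\,dp .
\]

Suppose that $\ip e\eta\le0$ almost everywhere, for some unit vector $e$. The last display forces $\ip e\eta=0$ almost everywhere. For bounded $\phi$, the embedding $\eta+\sqrt\epsilon\,\phi e$ then has kernel $K+\epsilon\,\phi\otimes\phi$. Differentiating at $\epsilon=0$ shows that the symmetric signed measure
\[
G=\tfrac l2\,\sigma(K)\,(p\otimes q+q\otimes p)-\sigma(-K)\,P
\]
satisfies $\int\phi\otimes\phi\,dG\ge0$ for all bounded $\phi$. By the Cauchy--Schwarz inequality,
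\[
G(A_b\times\cX)^2\le G(\cX\times\cX)\,G(A_b\times A_b)\le l^2\,p(A_b)\,q(A_b).
\]
On the other hand $K$ is bounded, so $G(A_b\times\cX)\ge c_0\,q(A_b)-p(A_b)$. The two bounds are incompatible for small $b$, because $q(A_b)/p(A_b)\to\infty$.
\end{proof}

We also verify the claim made after Theorem~\ref{thm:one}. Let $\alpha=d=1$, and suppose that a nonzero minimizer has constant sign, say $\eta\ge0$. Then $K\ge0$, and integrating \eqref{eq:el} gives
\[
\frac l2\int\eta\,dp<l\iint\sigma(K(x,y))\,\eta(y)\,p(dx)\,p(dy)=\int\sigma(-K(x,y))\,\eta(y)\,P(dx,dy)\le\frac12\int\eta\,dp .
\]
This contradicts $l\ge1$.

\section{Proofs of the results on typical vertices}\label{app:typical}

We continue along the subsequence of Appendix~\ref{app:conv}. Its limit $\eta$ surrounds the origin, by Proposition~\ref{prop:surround} or by hypothesis. Since $\pi_iQ_t(i,j)$ is symmetric, stationarity of $\wo$ says that for every vertex $v$,
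\begin{equation}\label{eq:stat}
u_v\nabla\Phi_t(\wo_v)+\pi_v\nabla\Psi_t(\wo_v)=\frac{2\pi_v}{l}\sum_jQ_t(v,j)\,\sigma(-K_{vj})\,\wo_j .
\end{equation}
All sums here include $j=v$.

\begin{lemma}\label{lem:bounded}
Along the subsequence, $\max_v\|\wo_v\|$ is bounded and $\wo\to\eta$ strongly. Moreover $\Phi_t\to\Phi$ and $\Psi_t\to\Psi$ locally uniformly, together with all their derivatives.
\end{lemma}

\begin{proof}
The laws of $\wo_j$ under $\pi$ and $u$ converge to those of $\eta$ under $p$ and $q$. By tightness, the averages of $\min\{1,\ip e{\wo_j}_+\}$ converge uniformly over unit vectors $e$. Since $\eta$ surrounds the origin, eventually
\[
\sum_j\pi_j\ip\omega{\wo_j}_+\ge c_0\|\omega\|,\qquad\sum_ju_j\ip\omega{\wo_j}_+\ge c_0\|\omega\|\qquad\text{for all }\omega\in\R^d .
\]
Take the inner product of \eqref{eq:stat} with $\wo_v$, and use $y\sigma(y)\ge y_+-1$ and $y\sigma(-y)\le1$. We obtain
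\[
(u_v+\pi_v)(c_0\|\wo_v\|-1)\le2\pi_v/l,
\]
which is the uniform bound. The other claims now follow from the weak convergence of the joint law of $(x_i,\wo_i)$, and of the law of $\wo_j$ under $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
By Lemma~\ref{lem:bounded} and convexity, $\Phi_t$ eventually has a unique minimizer $\omega^\circ_t$, and $\omega^\circ_t\to\omega^\circ_\eta$. Fix a ball containing these points and all the $\wo_v$. On this ball, $\nabla^2\Phi_t\succeq c_0I$ eventually, and the third derivatives of $\Phi_t$ are bounded.

Rewrite \eqref{eq:stat} as
\[
\nabla\Phi_t(\wo_v)=\frac{\pi_v}{u_v}B_v(\wo_v),\qquad B_v(\omega)=\frac2l\sum_jQ_t(v,j)\,\sigma(-\ip\omega{\wo_j})\,\wo_j-\nabla\Psi_t(\omega).
\]
The functions $B_v$ are bounded and Lipschitz, uniformly in $v$ and $t$. Strong convexity gives $\|\wo_v-\omega^\circ_t\|\le C\pi_v/u_v$. With (G1), this proves \eqref{eq:unif}. Taylor's theorem then gives, uniformly in $v$,
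\begin{equation}\label{eq:expand}
\wo_v-\omega^\circ_t=\frac{\pi_v}{u_v}\big[\nabla^2\Phi_t(\omega^\circ_t)\big]^{-1}B_v(\omega^\circ_t)+O\big((\pi_v/u_v)^2\big).
\end{equation}

Since $Q_t=T_tQ'_t$, we have $B_v(\omega^\circ_t)=T_t\phi^t(v)+o(1)$ uniformly in $v$, where
\[
\phi^t_i=\frac2l\sum_jQ'_t(i,j)\,\sigma(-\ip{\omega^\circ_\eta}{\wo_j})\,\wo_j-\nabla\Psi(\omega^\circ_\eta).
\]
By Lemmas~\ref{lem:bounded} and \ref{lem:transfer}a), $\phi^t\to\varphi_\eta$ strongly. Multiply \eqref{eq:expand} by $t^{1-\alpha}$ and use (G1). Uniformly over vertices of degree at most any fixed $k$,
\[
t^{1-\alpha}(\wo_v-\omega^\circ_t)=\cE(\alpha)\,D_v^{1-\alpha}\big[\nabla^2\Phi(\omega^\circ_\eta)\big]^{-1}T_t\phi^t(v)+o(1).
\]
The degree of a uniformly chosen vertex is tight by (G3). Lemma~\ref{lem:transfer}b) now gives the limit law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:down}]
For a uniformly chosen $v$, \eqref{eq:unif} gives $\|\wo_v-\omega^\circ_t\|=O_p(t^{\alpha-1})$. Together with $\max_j\|\wo_j\|=O_p(1)$, this proves a). In b), it allows us to replace $f_t(\wo_v)$ by $f_t(\omega^\circ_t)$ at a cost of $o_p(1)$. The class frequencies converge to $\Lambda(A_a)$ by Lemma~\ref{lem:local}b).
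\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The uniform bound is Lemma~\ref{lem:bounded}. Since $u=\pi$, equation \eqref{eq:stat} says that $\wo_v$ minimizes the convex function
\[
\omega\mapsto\sum_jQ_t(v,j)\,s(-\ip\omega{\wo_j})+l\,\Phi_t(\omega).
\]
For a uniformly chosen $v$, regard this as a random continuous function on a fixed ball. Take the ball large enough to contain all the $\wo_v$ and all values of $\xi^*_\eta$, which is possible because $\Phi$ is coercive.

These random functions are uniformly bounded and uniformly Lipschitz. By Lemma~\ref{lem:transfer}, their values at finitely many points converge in law, jointly with $(\zeta_v,D_v)$, to those of the objective defining $\xi^*_\eta$. So they converge in law in the uniform norm. The limiting objective is strictly convex, and therefore the minimizers converge in law as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
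In this model $\mu(w,z)=w$, and $T((w,z),\cdot)$ has density $1+\beta zz'$ with respect to $p$. So Assumption~\ref{ass:tail} holds with two types, and $L=\log(1+\beta zz')$. Parts a) and c) follow from Theorems~\ref{thm:collapse} and \ref{thm:low}.

For b), the risk is a strictly convex function of the kernel $K$, with derivative $l\sigma(K)-(1+\beta zz')\sigma(-K)$ relative to $p\otimes p$. If $\beta\le0$, the derivative at $K=0$ is the positive semidefinite kernel $(l-1-\beta zz')/2$. Hence $\cM_d=\{0\}$, and Theorem~\ref{thm:hubs} applies.

If $\beta>0$, let $k=\log\frac{l+1+\beta}{l+1-\beta}$. At $K=kzz'$ the derivative is the constant $(l^2-1+\beta^2)/(2l+2)$. This kernel is positive semidefinite and orthogonal to $K$, so $\cM_1=\{\pm\sqrt k\,z\}$. For $\eta=\sqrt k\,z$, the objective in Theorem~\ref{thm:one} is
\[
\Big(\frac{D_+}{D}+\frac l2\Big)s(-\sqrt k\,\omega)+\Big(\frac{D-D_+}{D}+\frac l2\Big)s(\sqrt k\,\omega).
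\]
Its minimizer is the stated variable.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}

Write $\Delta=\Delta_t$ and $\varepsilon=\varepsilon_t$. Put
\[
n=ct(t/\Delta)^\tau,\qquad y_i=D_i/\Delta,\qquad\bar y_i=t\mu(x_i)/\Delta,\qquad g(y)=\log(2y^{1-\alpha}/l).
\]
Then $\varepsilon/n=\Delta/t^2$ and $t=o(n)$. The function $K\mapsto\chi(y,L,K)$ is minimized at $K=L+g(y)$. By Lemmas~\ref{lem:deg} and \ref{lem:local}c), uniformly in $i$,
\begin{equation}\label{eq:weights}
\pi_i=(1+o_p(1))\frac\varepsilon n\,y_i,\qquad u_i=(1+o_p(1))\frac\varepsilon n\,y_i^\alpha .
\end{equation}
Since $\Delta$ grows as a power of $t$, Chernoff's bound gives $\max_{i\in\cC_B}|y_i-\bar y_i|\cvp0$. If $F$ is bounded, and Lipschitz in $y\in[1/B,B]$ uniformly in $z$, then
\begin{equation}\label{eq:meso}
\frac1n\sum_{i\in\cC_B}F(\bar y_i,\zeta_i)\cvp\int_{1/B}^B\int F\,d\Lambda\,d\nu .
\end{equation}
Indeed, the mean converges by Lemma~\ref{lem:abel}, and the variance is $O(1/n)$.

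Finally, fix $\alpha<a'<\tau<a<1$ and let $\varrho(y)=\min\{y^a,y^{a'}\}$. This function is concave, so Jensen's inequality and \eqref{eq:tail} give
\begin{equation}\label{eq:rho}
\frac1n\,\E\sum_i\varrho(y_i)\le C,\qquad\frac1n\,\E\sum_{i\notin\cC_B}\varrho(y_i)\le C(B^{\tau-a}+B^{a'-\tau}).
\end{equation}

\emph{Step 1: A competitor.} Take $L'=\ip f{\tilde f}$ as in the definition of $e_d$. Let $A=(\log t)^2$, and fix $\gamma>0$ with $\varepsilon t^{3\gamma}\to0$. Call a vertex \emph{low} if $y_i<t^{-\gamma}$, \emph{high} if $y_i>t^\gamma$, and \emph{middle} otherwise. By \eqref{eq:weights} and \eqref{eq:rho},
\[
\pi(\text{low})=O_p(\varepsilon t^{-\gamma(1-a)}),\quad u(\text{high})=O_p(\varepsilon t^{-\gamma(a'-\alpha)}),\quad\pi(\text{middle})\,u(\text{middle})=O_p(\varepsilon^2t^{2\gamma}).
\]
All three quantities are $o_p(\varepsilon/A)$. In $\R\times\R^{d-2}\times\R$, set
\[
\omega_i=\begin{cases}(\sqrt A,\ \tilde f(x_i),\ 0)&i\text{ high},\\ (g(y_i)/\sqrt A,\ f(\zeta_i),\ \sqrt A)&i\text{ middle},\\ (-\sqrt A,\ 0,\ -\sqrt A)&i\text{ low}.\end{cases}
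\]
For middle vertices, $|g(y_i)|=O(\sqrt A)$. So for large $t$ all inner products lie in $[-3A,3A]$. Two vertices of the same class have inner product at least $A/2$. A low vertex and a vertex of another class have inner product at most $-A/2$. A middle vertex $i$ and a high vertex $j$ have inner product $g(y_i)+L'(\zeta_i,x_j)$.

Set aside the middle--high pairs. Any other positive pair costs at most $e^{-A/2}=o(\varepsilon)$, unless it contains a low vertex. Any other negative pair costs at most $e^{-A/2}$, unless its members are in the same class. The exceptional pairs have total weight at most
\[
2\pi(\text{low})+l\{\pi(\text{low})+\pi(\text{middle})\,u(\text{middle})+u(\text{high})\}=o_p(\varepsilon/A),
\]
so they contribute $o_p(\varepsilon)$. The same is true of the middle--high negative pairs whose negative sample is the high vertex. Hence
\[
\cR_t(\omega)/\varepsilon\le(1+o_p(1))\frac1n\sum_i\Gamma_i+o_p(1),
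\]
where
\[
\Gamma_i=\frac2\Delta\sum_ja_{ij}\,s\big(-g(y_i)-L'(\zeta_i,x_j)\big)+l\,y_i^\alpha\sum_j\pi_j\,s\big(g(y_i)+L'(\zeta_i,x_j)\big).
\]
We have extended the sums to all vertices, which only increases them.

\emph{Step 2: The risk of the competitor.} We have $\Gamma_i\le C\min\{y_i,y_i^\alpha\}(1+|\log y_i|)\le C\varrho(y_i)$. By \eqref{eq:rho}, it suffices to consider $i\in\cC_B$ and then let $B\to\infty$.

A point of $\cC_B$ has a Poisson$(\bar y_i\Delta)$ number of neighbors, with independent features of law $T(x_i,\cdot)$. By Assumption~\ref{ass:tail}ii), the first term of $\Gamma_i$ therefore differs from
\[
2\bar y_i\int e^{L(\zeta_i,x)}\,s\big(-g(\bar y_i)-L'(\zeta_i,x)\big)\,p(dx)
\]
by $o(1)$ in mean absolute value, uniformly in $x_i$. In the second term, Lemma~\ref{lem:deg} allows us to replace $\sum_j\pi_j$ by integration against $p$. This is uniform in $i$, since the summand is Lipschitz in the bounded, finite-dimensional parameter $(g(y_i),f(\zeta_i))$. By \eqref{eq:meso},
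\[
\frac1n\sum_i\Gamma_i\cvp\iiint\chi\big(y,L,L'+g(y)\big)\,d\nu\,d\Lambda\,dp .
\]

For $|K-g(y)|\le\sup|L|$, we have
\[
\partial_K^2\chi=(2ye^L+ly^\alpha)\,\sigma(K)\sigma(-K)\le C\min\{y,y^\alpha\},
\]
which is $\nu$-integrable. By Taylor's theorem, the limit above is at most $J+C\|L-L'\|_2^2$. Taking the infimum over $L'$ gives
\begin{equation}\label{eq:upper}
\min\cR_t/\varepsilon\le J+Ce_d+o_p(1).
\end{equation}

\emph{Step 3: A uniform lower bound.} We count sign patterns, as \citet{saj} do for low rank matrices. Warren's theorem, in the form which allows zero signs, states that $k_1\ge k_2$ real polynomials of degree at most two in $k_2$ variables have at most $(Ck_1/k_2)^{k_2}$ sign patterns \citep{warren,alon}.

Fix $B'\ge B$ and $b>0$. The sets $\cC_{B'}$ and $\cH_b$ are eventually disjoint, and their sizes are of order $n$ and at most of order $t$, respectively. As $\omega$ and $\lambda\in\R$ vary, there are thus at most $\exp(O_p(dn\log t))$ sets of the form
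\[
U=\{(i,j)\in\cC_{B'}\times\cH_b:\ip{\omega_i}{\omega_j}<\lambda\}.
\]
The sum of $W(x_i,x_j)$ over $\cC_{B'}\times\cH_b$ is $O_p(n\Delta)$, and $\Delta/\log t\to\infty$. Conditionally on the features, Bernstein's inequality and a union bound give
\[
\sup_U\Big|\sum_{(i,j)\in U}\{a_{ij}-W(x_i,x_j)\}\Big|=o_p(n\Delta).
\]
By Assumption~\ref{ass:tail}ii) and the Mecke formula, we also have
\[
\sum_{(i,j)\in\cC_{B'}\times\cH_b}\big|W(x_i,x_j)-\mu(x_i)\mu(x_j)e^{L_{ij}}\big|=o_p(n\Delta),\qquad L_{ij}:=L(\zeta_i,x_j).
\]

Let $s_R=\min\{s,R\}$, and define $\chi_R$ as $\chi$ with $s_R$ in place of $s$. Discarding nonnegative terms gives
\[
\cR_t(\omega)\ge\sum_{(i,j)\in\cC_{B'}\times\cH_b}\Big\{\frac{2a_{ij}}{S_t}s_R(-\ip{\omega_i}{\omega_j})+l\,u_i\pi_j\,s_R(\ip{\omega_i}{\omega_j})\Big\}.
\]
Now $s_R(-K)=\int_0^R\mathbf 1\{s(-K)>w\}\,dw$ is a mixture of indicators of half-lines in $K$. So the two preceding estimates let us replace $a_{ij}$ by $\mu(x_i)\mu(x_j)e^{L_{ij}}$, with error $o_p(n\Delta/t^2)=o_p(\varepsilon)$. Using \eqref{eq:weights} and Lemma~\ref{lem:deg} for the remaining weights, we obtain, uniformly in $\omega$,
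\begin{equation}\label{eq:lower}
\frac{\cR_t(\omega)}\varepsilon\ge\frac1{nt}\sum_{(i,j)\in\cC_{B'}\times\cH_b}\mu(x_j)\,\chi_R\big(\bar y_i,L_{ij},\ip{\omega_i}{\omega_j}\big)-o_p(1).
\end{equation}

\emph{Step 4: Conclusion.} For $y\in[1/B',B']$, both coefficients in $\chi$ are bounded above and away from zero. Choose $R$ so large that $\chi_R\ge\min_K\chi+1$ whenever a truncation is active. Strict convexity then gives, for all such $y$ and all $K$,
\[
\chi_R(y,L,K)\ge\min_{K'}\chi(y,L,K')+c_B\,\mathbf 1\{1/B\le y\le B\}\min\{1,(K-L-g(y))^2\},
\]
where $c_B>0$ does not depend on $B'$, $b$ or $d$.

Insert this into \eqref{eq:lower}. The point processes $\cC_{B'}$ and $\cH_b$ are independent. By the law of large numbers for $\cH_b$, followed by \eqref{eq:meso}, the first term on the right contributes $J_{B',b}+o_p(1)$. Here $J_{B',b}$ is the integral defining $J$, restricted to $y\in[1/B',B']$ and $\mu(x)>b$. It increases to $J$ as $B'\to\infty$ and $b\downarrow0$. This proves the lower bound on $\min\cR_t$.

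Finally, take $\omega=\wo$ and compare with \eqref{eq:upper}. We obtain
\[
\frac{c_B}{nt}\sum_{(i,j)\in\cC_B\times\cH_b}\mu(x_j)\min\big\{1,\big(\ip{\wo_i}{\wo_j}-L_{ij}-g(\bar y_i)\big)^2\big\}\le Ce_d+J-J_{B',b}+o_p(1).
\]
By Lemma~\ref{lem:deg} we may replace $\mu(x_j)/t$ by $\pi_j$. By \eqref{eq:weights} we may replace $g(\bar y_i)$ by $\log(2\pi_i/lu_i)$. By \eqref{eq:meso}, $|\cC_B|/n$ converges to a positive constant, so including the indices $j\notin\cH_b$ adds at most $C_B\,p\{\mu\le b\}+o_p(1)$. Letting $B'\to\infty$ and $b\downarrow0$ completes the proof. \qed

\end{document}
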